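# Deterministic convergence of conjugate gradient learning: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Wu and Zurada stated two convergence theorems for three-layer neural networks trained by the Polak–Ribière–Polyak (PRP) conjugate gradient method. We give a short, self-contained proof of their batch theorem at full strength. Their theorem on cyclic and almost cyclic learning cannot be proved as stated: we construct a network that satisfies all its assumptions and violates all three conclusions. The fault lies in one sample index in the conjugate coefficient. With that index corrected, we prove every conclusion under the original assumptions. The same proof covers the uncorrected algorithm whenever its directions are bounded by a fixed multiple of the sample gradients.

*Keywords:* Deterministic convergence, PRP method, incremental learning, counterexample

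## 1. Introduction

A feedforward network can be trained with the gradient of its total error (batch learning) or with one sample at a time. In the second case, each training cycle may present the samples in a fixed order (cyclic learning) or in a new order (almost cyclic learning). Wang, Wu, & Zurada (2011), cited below as WWZ, combined these three modes with the PRP method (Polak & Ribière, 1969; Polyak, 1969) and named the resulting algorithms BCG, CCG and ACCG. They studied *weak convergence*, in which the gradient tends to zero, and *strong convergence*, in which the weights tend to a stationary point. Our numbering of, and comments on, WWZ refer to its manuscript version, which we have not compared with the journal text.

Weak convergence of the PRP method with a constant step below $1/(4L)$, where $L$ is a Lipschitz constant of the gradient, is due to Dai & Yuan (2000); see also Dai (2011). The passage from weak to strong convergence comes from Wu, Wang, Cheng, & Li (2011). It is a variant of the connectedness argument for limit points in Ostrowski (1966). The analysis in WWZ has ten lemmas, six of which are quoted or stated without proof.

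Incremental learning is commonly treated as a gradient method with errors (Mangasarian & Solodov, 1994; Bertsekas & Tsitsiklis, 2000). The delicate step is to show that the gradient norms have limit zero, and not merely lower limit zero. The usual proof argues by contradiction with two interlaced subsequences (Li, Milzarek, & Qiu, 2021, Proposition 3.3; Li & Milzarek, 2022, Theorem 2.1). The recent analysis of Mordukhovich & Pérez-Aros (2026, Theorem 3.8) has an error condition of the kind used below, and relies on a Robbins–Siegmund lemma and a separate subsequence lemma.

We show instead that the squared gradient norms converge. This idea appears in Bottou (1998) and Bottou, Curtis, & Nocedal (2018), and Tao (1997) uses a related device in continuous time. The first two works expand the squared norm by Taylor's formula, which requires higher derivatives that are not available here. In the deterministic setting the triangle inequality is enough.

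The contributions are as follows.

**A) A short proof of the full batch theorem.** The conjugate term is regarded as a relative error in the gradient, and completing a square gives descent. The auxiliary constant $(1-\sqrt{1-4\eta L})/(2\eta L)$ of WWZ and the estimates involving it are not needed.

**B) A short proof for cyclic and almost cyclic learning, in corrected form.** It adds to the batch argument an error estimate and one inequality for the squared gradient norm. No convergence theorem is imported, and weak convergence needs no subsequences.

**C) A counterexample to the original incremental theorem.** Theorem 3.2 of WWZ is false, so some correction is unavoidable.

Section 2 defines the algorithms, Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. Algorithms

### 2.1. Conjugate Gradient Methods

All the methods have the form

$$\mathbf w^{k+1}=\mathbf w^k+\alpha_k\mathbf d^k,\qquad \mathbf d^k=-\mathbf g^k+\mathbf r^k\qquad(k\ge0),\tag{1}$$

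where $\mathbf r^0=0$ and $\mathbf r^k=\beta_k\mathbf d^{k-1}$ for $k\ge1$. Here $\mathbf g^k$ is the gradient at $\mathbf w^k$ of the function used in step $k$. Let $\mathbf h^k$ be the gradient of that same function at $\mathbf w^{k-1}$. We distinguish the *original coefficient*

$$\beta_k=\frac{\mathbf g^k\cdot(\mathbf g^k-\mathbf h^k)}{\|\mathbf h^k\|^2}\tag{2}$$

from the *corrected coefficient*

$$\beta_k=\frac{\mathbf g^k\cdot(\mathbf g^k-\mathbf h^k)}{\|\mathbf g^{k-1}\|^2}.\tag{3}$$

Norms are Euclidean, and we set $\beta_k=0$ if its denominator vanishes.

### 2.2. BCG, CCG and ACCG

The network has $p$ inputs, $n$ hidden units with activation $g$, and one output unit with activation $f$. Its weights $\mathbf u\in\mathbb R^n$ and $\mathbf V\in\mathbb R^{n\times p}$ form a vector $\mathbf w\in\mathbb R^{n(p+1)}$. Let $G$ apply $g$ to each coordinate. For samples $(\mathbf x^j,O^j)$, $0\le j<J$, put

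$$E_j(\mathbf w)=\tfrac12\big(O^j-f(\mathbf u\cdot G(\mathbf V\mathbf x^j))\big)^2,\qquad E=\sum_{j=0}^{J-1}E_j\ge0 .$$

#### 2.2.1. BCG

Take $\alpha_k=\eta$ and $\mathbf g^k=\nabla E(\mathbf w^k)$. Then $\mathbf h^k=\mathbf g^{k-1}$, so (2) and (3) both give the classical PRP coefficient.

#### 2.2.2. CCG

Cycle $m$ consists of the steps $mJ\le k<(m+1)J$. In this cycle $\alpha_k=\eta_m$, and step $k$ uses sample $j_k=k-mJ$:

$$\mathbf g^k=\nabla E_{j_k}(\mathbf w^k),\qquad \mathbf h^k=\nabla E_{j_k}(\mathbf w^{k-1}).$$

Formula (26) of WWZ is (2). Passing to (3) replaces $j_k$ by $j_{k-1}$ in the denominator.

#### 2.2.3. ACCG

The iteration is that of CCG, except that in each cycle the indices $j_k$ run through an arbitrary permutation of $0,\dots,J-1$. Formula (34) of WWZ is again (2).

## 3. Main Results

We use the assumptions of WWZ.

**(A1)** $f'$ and $g'$ are locally Lipschitz.

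**(A2)** $0<\eta<(2L+1)/(3L+1)^2$.

**(A2)′** $0<\eta_m\le 1/(4L')$, $\ \sum_m\eta_m=\infty$ and $\sum_m\eta_m^2<\infty$.

**(A3)** The iterates lie in a closed bounded region $\Omega$.

**(A4)** For each $s$, the projection $\Omega_{0,s}$ of $\Omega_0=\{\mathbf w\in\Omega:\nabla E(\mathbf w)=0\}$ on the $s$-th coordinate axis has empty interior.

WWZ state the closedness of the region in their Lemma 4.3. It matters only for strong convergence, where $\Omega$ could otherwise omit the limit.

In (A2), $L>0$ is any constant such that

$$\|\nabla E(\mathbf y)-\nabla E(\mathbf w^k)\|\le L\|\mathbf y-\mathbf w^k\|\quad\text{for all $k$ and all }\mathbf y\in[\mathbf w^k,\mathbf w^{k+1}],\tag{4}$$

as in (46)–(47) of WWZ. In (A2)′, $L'>0$ is a common Lipschitz constant of the sample gradients on $\Omega$. Such constants exist. By (A1), each $\nabla E_j$ is built from locally Lipschitz functions by sums, products and compositions, so it is Lipschitz on every closed ball.

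**Theorem 3.1.** *Consider BCG under (A1), (A3) and $0<\eta<1/(4L)$, a condition implied by (A2). From any initial weight:*

*a. $E(\mathbf w^{k+1})\le E(\mathbf w^k)$ for all $k$;*

*b. $E(\mathbf w^k)$ converges;*

*c. $\nabla E(\mathbf w^k)\to0$;*

*d. if (A4) also holds, $\mathbf w^k$ converges to a point of $\Omega_0$.*

**Theorem 3.2.** *Consider CCG or ACCG under (A1), (A2)′ and (A3). Suppose that either*

*(i) the corrected coefficient (3) is used; or*

*(ii) the original coefficient (2) is used, and $\|\mathbf d^k\|\le K\|\mathbf g^k\|$ for some constant $K$ and all $k$.*

*Then $E(\mathbf w^k)$ converges and $\nabla E(\mathbf w^k)\to0$. If (A4) also holds, $\mathbf w^k$ converges to a point of $\Omega_0$.*

**Theorem 3.3.** *There is a run of CCG with the original coefficient (2), analytic activations and no vanishing denominator that satisfies (A1), (A2)′, (A3) and (A4), and for which neither $E(\mathbf w^k)$ nor $\mathbf w^k$ converges and $\|\nabla E(\mathbf w^k)\|\ge2$ for all $k$.*

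Three remarks relate these statements to WWZ.

(I). Theorem 3.1 contains their Theorem 3.1, and Theorem 3.3 refutes their Theorem 3.2. A fixed order is an admissible sequence of permutations, so the deterministic claim for ACCG fails as well. The example does not address almost sure convergence under random permutations.

(II). Their Lemma 4.9 asserts that $\|\mathbf d^k\|\le2\|\mathbf g^k\|$ for (2). Its induction step (64) keeps the old sample when the algorithm has moved to the next one, and thus identifies $\mathbf h^k$ with $\mathbf g^{k-1}$. The denominator in (3) is the one that calculation actually uses. Case (ii) shows that their conclusions hold on every run for which the asserted bound is true, even with a larger constant.

(III). Another repair is to keep (2) and reset $\beta_k=0$ whenever $\|\mathbf d^k\|$ would exceed $2\|\mathbf g^k\|$. The proof of case (ii) applies unchanged, because $\mathbf r^k=0$ at a reset.

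## 4. Proofs

Subsections 4.1, 4.2 and 4.3 prove Theorems 3.1, 3.2 and 3.3, respectively.

### 4.1. Convergence Proof for BCG

The first lemma is the induction of WWZ (Lemmas 4.2 and 4.9), with the bound on $\mathbf r^k$ retained.

**Lemma 4.1.** *Let $\beta_k$ be given by (3). Suppose that $\|\mathbf g^k-\mathbf h^k\|\le\ell\|\mathbf w^k-\mathbf w^{k-1}\|$ and $4\ell\alpha_{k-1}\le1$ for all $k\ge1$. Then*

$$\|\mathbf d^k\|\le2\|\mathbf g^k\|\quad(k\ge0),\qquad \|\mathbf r^k\|\le4\ell\alpha_{k-1}\|\mathbf g^k\|\quad(k\ge1).$$

PROOF. We have $\mathbf d^0=-\mathbf g^0$. Suppose that $\|\mathbf d^{k-1}\|\le2\|\mathbf g^{k-1}\|$. If $\mathbf g^{k-1}=0$, then $\mathbf r^k=0$. Otherwise

$$\|\mathbf r^k\|\le\ell\alpha_{k-1}\frac{\|\mathbf d^{k-1}\|^2}{\|\mathbf g^{k-1}\|^2}\|\mathbf g^k\|\le4\ell\alpha_{k-1}\|\mathbf g^k\|\le\|\mathbf g^k\|.$$

In both cases $\|\mathbf d^k\|\le2\|\mathbf g^k\|$. □

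The next inequality is standard for inexact gradient steps; compare (3.2) in Li, Milzarek, & Qiu (2021).

**Lemma 4.2.** *Let $\mathbf z^+=\mathbf z+\eta(\mathbf e-\nabla E(\mathbf z))$ with $0<\eta\le1/\ell$. Suppose that $\|\nabla E(\mathbf y)-\nabla E(\mathbf z)\|\le\ell\|\mathbf y-\mathbf z\|$ for all $\mathbf y\in[\mathbf z,\mathbf z^+]$. Then*

$$E(\mathbf z^+)\le E(\mathbf z)+\frac\eta2\big(\|\mathbf e\|^2-\|\nabla E(\mathbf z)\|^2\big).$$

PROOF. Put $\mathbf d=\mathbf e-\nabla E(\mathbf z)$. Integration along the segment gives

$$E(\mathbf z^+)-E(\mathbf z)\le\eta\nabla E(\mathbf z)\cdot\mathbf d+\frac{\ell\eta^2}{2}\|\mathbf d\|^2\le\frac\eta2\big(2\nabla E(\mathbf z)\cdot\mathbf d+\|\mathbf d\|^2\big).$$

The last bracket equals $\|\mathbf e\|^2-\|\nabla E(\mathbf z)\|^2$. □

We also need the criterion of Wu et al. (2011), which has a direct proof.

**Lemma 4.3.** *Assume (A1), (A3) and (A4). If $\nabla E(\mathbf w^k)\to0$ and $\mathbf w^{k+1}-\mathbf w^k\to0$, then $\mathbf w^k$ converges to a point of $\Omega_0$.*

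PROOF. Every limit point lies in $\Omega_0$, so it suffices to show that each coordinate converges. Suppose that $\liminf_k w_s^k<\limsup_k w_s^k$. By (A4), some $c\notin\Omega_{0,s}$ lies strictly between these numbers. Then $w_s^k\le c<w_s^{k+1}$ for infinitely many $k$, and $w_s^k\to c$ along these indices. The corresponding $\mathbf w^k$ have a limit point, whose $s$-th coordinate is $c$. Hence $c\in\Omega_{0,s}$, a contradiction. □

**Proof of Theorem 3.1.** Since $(3L+1)^2-4L(2L+1)=(L+1)^2>0$, (A2) implies $\eta<1/(4L)$. Put $q=4L\eta<1$. By (4) and Lemma 4.1, $\|\mathbf r^k\|\le q\|\mathbf g^k\|$ for all $k$. Lemma 4.2 with $\mathbf e=\mathbf r^k$ gives

$$E(\mathbf w^{k+1})\le E(\mathbf w^k)-\frac\eta2(1-q^2)\|\mathbf g^k\|^2 .$$

As $E\ge0$, this proves a and b. Summation gives $\sum_k\|\mathbf g^k\|^2<\infty$, which proves c. Finally, $\|\mathbf w^{k+1}-\mathbf w^k\|\le2\eta\|\mathbf g^k\|\to0$, so Lemma 4.3 proves d. □

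### 4.2. Convergence Proof for CCG and ACCG

Constants implied by $O(\cdot)$ do not depend on $k$ or $m$. The gradients $\mathbf g^k$ are bounded by (A1) and (A3), and the learning rates are bounded by (A2)′.

**Lemma 4.4.** *Under the hypotheses of Theorem 3.2, the directions $\mathbf d^k$ are bounded and $\|\mathbf r^k\|^2=O(\alpha_{k-1})$.*

PROOF. Case (i) follows from Lemma 4.1 with $\ell=L'$.

In case (ii), the directions are bounded by hypothesis, and $\|\mathbf r^k\|\le(K+1)\|\mathbf g^k\|$. Moreover,

$$\Delta_k:=\|\mathbf g^k-\mathbf h^k\|\le L'\alpha_{k-1}\|\mathbf d^{k-1}\|=O(\alpha_{k-1}).$$

This gives the claim when $\|\mathbf g^k\|\le2\Delta_k$. Otherwise $\|\mathbf h^k\|>\|\mathbf g^k\|/2>0$, and (2) yields $\|\mathbf r^k\|\le4\Delta_k\|\mathbf d^{k-1}\|/\|\mathbf g^k\|$. Multiplying the two bounds on $\|\mathbf r^k\|$, we obtain

$$\|\mathbf r^k\|^2\le4(K+1)\Delta_k\|\mathbf d^{k-1}\|=O(\alpha_{k-1}).\qquad\square$$

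**Proof of Theorem 3.2.** We use the following observation twice.

($*$) If $y_m,c_m\ge0$, $\sum_m c_m<\infty$, and $y_{m+1}\le y_m+c_m$ for all large $m$, then $y_m$ converges.

Indeed, $y_m+\sum_{i\ge m}c_i$ is nonnegative and eventually nonincreasing.

Put $\mathbf z^m=\mathbf w^{mJ}$ and $a_m=\|\nabla E(\mathbf z^m)\|$. Since the directions are bounded,

$$\|\mathbf w^k-\mathbf z^m\|=O(\eta_m)\qquad(mJ\le k<(m+1)J).\tag{5}$$

Each sample occurs once in a cycle. Whatever the order, summing (1) over the cycle therefore gives $\mathbf z^{m+1}=\mathbf z^m+\eta_m(\mathbf e^m-\nabla E(\mathbf z^m))$, where

$$\mathbf e^m=\sum_{k=mJ}^{(m+1)J-1}\big(\nabla E_{j_k}(\mathbf z^m)-\nabla E_{j_k}(\mathbf w^k)+\mathbf r^k\big).$$

By (5) and Lemma 4.4, $\|\mathbf e^m\|^2=O(\eta_{m-1}+\eta_m)$ for $m\ge1$. Since $2\eta_{m-1}\eta_m\le\eta_{m-1}^2+\eta_m^2$, it follows that

$$\sum_m\eta_m\|\mathbf e^m\|^2<\infty.\tag{6}$$

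Let $\ell>0$ be a Lipschitz constant of $\nabla E$ on a closed ball containing $\Omega$. For large $m$ we have $\ell\eta_m\le1$, and Lemma 4.2 gives

$$E(\mathbf z^{m+1})\le E(\mathbf z^m)-\tfrac12\eta_ma_m^2+\tfrac12\eta_m\|\mathbf e^m\|^2 .$$

By (6) and ($*$), $E(\mathbf z^m)$ converges. Summing the inequality also shows that

$$\sum_m\eta_ma_m^2<\infty.\tag{7}$$

The triangle inequality gives $a_{m+1}\le a_m+\ell\eta_m(a_m+\|\mathbf e^m\|)$. Squaring and using $\ell\eta_m\le1$, we obtain

$$a_{m+1}^2\le a_m^2+3\ell\eta_m\big(a_m+\|\mathbf e^m\|\big)^2 .$$

The last term is summable by (6) and (7), so $a_m^2$ converges by ($*$). Its limit is zero by (7) and $\sum_m\eta_m=\infty$.

Both $E$ and $\nabla E$ are uniformly continuous on $\Omega$, so (5) extends the two limits from $\mathbf z^m$ to the whole sequence $\mathbf w^k$. Since $\mathbf w^{k+1}-\mathbf w^k=\alpha_k\mathbf d^k\to0$, Lemma 4.3 gives the last assertion. □

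### 4.3. A Counterexample for the Original CCG

The construction makes one sample gradient very small just after a step on another sample. The coefficient (2) is then large enough to undo all previous progress.

**Proof of Theorem 3.3.**

*The network.* Take $p=n=2$, $f(t)=t$ and $g(t)=\sin^2(\pi t/2)$, so that (A1) holds. Use the following five samples.

| $j$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\mathbf x^j$ | $(1,0)$ | $(3,0)$ | $(0,1)$ | $(5,0)$ | $(0,3)$ |
| $O^j$ | $1$ | $0$ | $0$ | $-3$ | $0$ |

Start from $\mathbf V=I$ and $\mathbf u=(1/2,1)$. Because $g'$ vanishes at the integers, every sample gradient with respect to $\mathbf V$ is zero when $\mathbf V=I$. Thus $\mathbf V$ never changes, and

$$E_0=\tfrac12(u_1-1)^2,\quad E_1=\tfrac12u_1^2,\quad E_2=E_4=\tfrac12u_2^2,\quad E_3=\tfrac12(u_1+3)^2,$$

$$E=\tfrac32u_1^2+2u_1+5+u_2^2.\tag{8}$$

On the square $S=\{\mathbf w:\mathbf V=I,\ \mathbf u\in[0,1]^2\}$ we have $\partial E/\partial u_1\ge2$. Choose a compact convex neighbourhood $\Omega$ of $S$ on which $\partial E/\partial u_1>0$. Then $\Omega_0$ is empty, so (A4) holds. Fix $L'$ for this $\Omega$.

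*One cycle.* By induction, each step changes only the coordinate of $\mathbf u$ on which its sample error depends. Indeed, at samples $0,2,3,4$ the preceding step, if there is one, changed only the other coordinate. Hence $\mathbf g^k=\mathbf h^k$ and $\beta_k=0$. At sample 1, both $\mathbf g^k$ and $\mathbf d^{k-1}$ lie along the $u_1$-axis.

Consider a cycle with rate $\eta$ that starts at $u_1=t>0$. Sample 0 has direction $1-t$ and moves $u_1$ to $t_1=t+\eta(1-t)$. At sample 1, formula (2) gives $\beta_k=t_1\eta(1-t)/t^2$. Samples 1 and 3 therefore move $u_1$ successively to

$$t_2=t_1\Big(1-\eta+\frac{\eta^2(1-t)^2}{t^2}\Big),\qquad T(t,\eta)=(1-\eta)t_2-3\eta.$$

Samples 2 and 4 each multiply $u_2$ by $1-\eta$. The map $T$ is smooth for $t>0$, and

$$T(t,\eta)=t-(3t+2)\eta+O(\eta^2)\quad(\eta\to0),\tag{9}$$

uniformly on compact subsets of $t>0$. On the other hand, for fixed $\eta\in(0,1)$,

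$$T(t,\eta)\to\infty\quad(t\downarrow0).\tag{10}$$

*The learning rates.* We choose them in rounds $i=0,1,\dots$, each beginning and ending at $u_1=1/2$. Put $\varepsilon_i=2^{-i}\min\{1/8,\,1/(4L')\}$. By (10), there is $\delta_i\in(0,1/4]$ with $T(\delta_i,\varepsilon_i)>1/2$. By (9), there is $\theta_i\in(0,\varepsilon_i]$ such that

$$\eta\le t-T(t,\eta)\le4\eta\qquad(\delta_i\le t\le1/2,\ \ 0<\eta\le\theta_i).\tag{11}$$

Run cycles with rate $\theta_i$ for as long as they would end above $\delta_i$. By (11), there are finitely many. By the intermediate value theorem, one further cycle with a rate in $(0,\theta_i]$ ends exactly at $\delta_i$. The total decrease in $u_1$ lies in $[1/4,1/2]$, so by (11) the rates used have sum in $[1/16,1/2]$.

Since $T(\delta_i,0)<1/2<T(\delta_i,\varepsilon_i)$, a single cycle with a suitable rate in $(0,\varepsilon_i)$ now returns $u_1$ to $1/2$. This ends the round.

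The rates of round $i$ are at most $\varepsilon_i$ and have sum in $[1/16,1]$. Hence $\sum_m\eta_m=\infty$ and $\sum_m\eta_m^2\le\sum_i\varepsilon_i<\infty$, which verifies (A2)′.

*The iterates.* In every cycle, $t$ and $T=T(t,\eta)$ lie in $(0,1/2]$, and $\eta\le1/8$. Consequently

$$0<t_1<1,\qquad 0<t_2=\frac{T+3\eta}{1-\eta}\le1,\qquad 0<u_2\le1.$$

All iterates thus lie in $S$. This gives (A3) and $\|\nabla E(\mathbf w^k)\|\ge2$. The denominators in (2) have the forms $(1-t)^2$, $t^2$, $u_2^2$ and $(t_2+3)^2$, and none vanishes.

Finally, $u_2$ decreases to a limit, while $u_1$ equals $1/2$ infinitely often and lies in $(0,1/4]$ infinitely often. So $\mathbf w^k$ does not converge, and by (8) neither does $E(\mathbf w^k)$. □

**Remark on decreasing learning rates.** Requiring $\eta_m$ to decrease does not rescue the original theorem. For $0<\eta\le1/13$,

$$T(\eta,\eta)=\eta\big((1-\eta)^2(2-\eta)^2-3\big)\in[\eta-12\eta^2,\ \eta-11\eta^2].$$

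Start instead from $u_1=\eta_0=\min\{1/13,\,1/(4L')\}$ and put $\eta_{m+1}=T(\eta_m,\eta_m)$. These rates are positive and decreasing, with $11\sum_m\eta_m^2\le\eta_0$ and $1/\eta_{m+1}-1/\eta_m\le156$, so (A2)′ holds. Cycle $m$ starts at $u_1=\eta_m$. The iterates stay in $S$ as before, and the gradient norm never falls below 2.

## 5. Conclusion

The batch theorem of WWZ follows from a short induction, a completed square and a level-crossing argument. Their incremental theorem is false as stated. Its conclusions hold under the original assumptions once the denominator of the conjugate coefficient is taken from the preceding sample. They also hold for the original coefficient when the directions are bounded by a multiple of the sample gradients. In both cases a cycle is one inexact gradient step, and the same elementary observation gives convergence of the error and of the squared gradient norm.
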